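# Merge Regret Governs the Cost of Infrequent Updates in Regular Auto-Bidding Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auto-bidder with few updates loses value because it cannot see the future and because it must hold each bid for many ticks. *Merge Regret* measures the second loss in hindsight. We prove that these two quantities determine what is achievable online, up to a constant factor and an additive constant in regret and a logarithmic factor in updates. The result holds in *regular* markets, where costs are Lipschitz and strongly increasing and the Lagrangian falls off quadratically around an interior optimum. Such markets may be arbitrarily nonstationary and may have several hard budgets.

One deterministic wrapper, which runs a given policy in shadow mode, converts **any** policy into one with $O(K\log T)$ updates over $T$ ticks. In every regular market, the new regret is at most a constant times the sum of the old regret, the Merge Regret of the best $K$-interval schedule, and one. The logarithm is necessary when $K\le T^{1-c}$. For single-budget second-price auctions with conditional densities bounded above and below, $O(\varepsilon^{-1}\log T)$ updates preserve the regret of any online policy within a factor $1+\varepsilon$ and an additive $O(\varepsilon^{-1}+\varepsilon\log T)$.

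## 1 INTRODUCTION

Bidding platforms limit how often an advertiser's multiplier may change. The AIGB-ReAL framework (Anonymous, 2027) responds by separating the decision of *when* to update from the decision of *what* to bid. It merges adjacent intervals offline, scores each merge by its Merge Regret, and derives an online trigger from the resulting partition. Its bounds concern partitions of a known horizon. They leave open whether a trigger that cannot see the future can approach the best partition, and whether separating timing from bidding sacrifices value.

Existing theory does not settle these questions. *Infrequent re-solving* achieves small regret with few updates, but for particular algorithms under i.i.d. arrivals (Jasin & Kumar, 2012; Ma et al., 2022; Li et al., 2024). *Plan-tracking* methods handle nonstationarity, but update in every round (Balseiro et al., 2023; Stradi et al., 2025; Braverman et al., 2026). *Lazy online learning* competes with piecewise-constant schedules, but has no budget and pays an additive $\tilde O(\sqrt{KT})$ (Mhaisen & Iosifidis, 2026).

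We answer both questions for regular markets. From any policy $\pi$ we construct a policy $\pi^K$ with $O(K\log T)$ updates such that, in each regular market,

$$\operatorname{Reg}(\pi^K)=O\big(\operatorname{Reg}(\pi)+\mathcal E_K+1\big).$$

Here $\mathcal E_K$ is the total Merge Regret of the best $K$-interval partition in hindsight. Every policy with $K$ updates has regret $\Omega(\mathcal E_K)$. One can therefore design the action policy with no update limit and compress it afterwards. At the price of the logarithm, the result is constant-competitive with the best jointly optimized policy.

The contributions are as follows.

(i) We prove this reduction. Its core is an online segmentation rule that achieves a constant-factor approximation with $O(K\log T)$ pieces and does not know the optimal error.

(ii) We show that $\Omega(K\log(T/K))$ updates are necessary for such a guarantee, and that action repetition needs $\Omega(T)$.

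(iii) For single-budget second-price auctions with two-sided density bounds, we reduce the factor to $1+\varepsilon$, up to a small additive term. Impressions may be dependent.

## 2 PRELIMINARIES

There are $T\ge2$ ticks and $m$ resources with budgets $B\in\mathbb R_+^m$. Bids lie in a compact convex set $\mathcal B\subset\mathbb R^m$ of diameter at most one. At tick $t$, bid $b$ has expected value $G_t(b)\in[0,1]$ and random cost $c_t(b)\in\mathbb R_+^m$, with Euclidean norm $\|c_t(b)\|\le1$. Write $C_t=\mathbb Ec_t$ and $\xi_t=c_t-C_t$. A *market* is a fixed sequence of such ticks with independent noise. The sequence of curves $(G_t,C_t)$ need not follow any statistical model.

A policy chooses $b_t$ from information independent of the noise of ticks $t,\dots,T$. It *updates* at $t=1$ and whenever $b_t\ne b_{t-1}$. A tick is served, written $\chi_t=1$, if every resource has at least one unit left. Otherwise $\chi_t=0$ and the tick has no value or cost. The cumulative spend $S_t$ therefore never exceeds $B$.

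For a partition $\mathcal P$ of the horizon into intervals, let $\mathcal J(\mathcal P)$ be the supremum of $\sum_tG_t(b_t)$ over schedules that are constant on each interval and satisfy $\sum_tC_t(b_t)\le B$. Set it to zero if there is no such schedule. Let $\mathcal J^*$ be the value of the finest partition, and define

$$\operatorname{Reg}(\pi)=\mathcal J^*-\mathbb E\sum_t\chi_tG_t(b_t),\qquad \mathcal E_K=\mathcal J^*-\max_{|\mathcal P|\le K}\mathcal J(\mathcal P).$$

Thus $\mathcal E_K$ is the least accumulated Merge Regret in the sense of Anonymous (2027).

**Definition 1 (Regular Market).** A market is *$\kappa$-regular*, for $\kappa\ge2$, if the following hold for all $t$ and all $b,b'\in\mathcal B$.

**(R1)** Costs are strongly increasing and Lipschitz, and their noise is continuous:
$$\langle C_t(b)-C_t(b'),b-b'\rangle\ge\kappa^{-1}\|b-b'\|^2,$$
$$\|C_t(b)-C_t(b')\|\le\kappa\|b-b'\|,\qquad \mathbb E\|\xi_t(b)-\xi_t(b')\|^2\le\kappa\|b-b'\|.$$

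**(R2)** There are a schedule $b^*$ with $\sum_tC_t(b_t^*)\le B$ and a price $\lambda^*\ge0$ with $\|\lambda^*\|\le\kappa$ and $\lambda^*\cdot(B-\sum_tC_t(b_t^*))=0$. The functions $V_t=G_t-\lambda^*\cdot C_t$ and $r_t(b)=V_t(b_t^*)-V_t(b)$ satisfy
$$\kappa^{-1}\|b-b_t^*\|^2\le r_t(b)\le\kappa\|b-b_t^*\|^2,\qquad V_t(b_t^*)\ge\kappa^{-1}.$$

**(R3)** The ball of radius $1/\kappa$ around $b_t^*$ lies in $\mathcal B$.

Appendix C checks these conditions for the exponential curves of AIGB-ReAL. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$.

## 3 THEORETICAL ANALYSIS

**Overview.** We first identify the globally re-optimized Merge Regret with a least-squares segmentation error (Section 3.1). This leads to the reduction (Section 3.2). We then prove the lower bounds (Section 3.3) and sharpen the constant for second-price auctions (Section 3.4). Complete proofs are in Appendix B.

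### 3.1 Merge Regret as Segmentation Error

For a sequence $x$ and a set of ticks $I$, let $\bar x_I$ be the mean of $x$ on $I$. Put

$$v(I)=\sum_{t\in I}\|x_t-\bar x_I\|^2,\qquad Q_K(x)=\min_{|\mathcal P|\le K}\sum_{I\in\mathcal P}v(I).$$

**Lemma 1 (Two-Sided Merge-Loss Bound).** *In a $\kappa$-regular market,*
$$\kappa^{-1}Q_K(b^*)\le\mathcal E_K\le\kappa^6Q_K(b^*).$$
*Every policy with at most $K$ updates has regret at least $\kappa^{-7}\mathcal E_K$, even if it knows all curves in advance.*

*Proof sketch.* Lagrangian duality gives the lower bounds. For the upper bound, we shift all interval means by one common vector that restores the optimal total spend. See Appendix B.1.

### 3.2 Decoupling Timing from Bidding

A *shadow run* of $\pi$ simulates it on the same ticks with its own copy of the budget. This requires observing, after each tick, what its bid would have earned and cost.

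**Theorem 1 (Compression of Any Policy).** *For every $\kappa$ there is a constant $A$ with the following property. For $1\le K\le T$, Algorithm 1 converts any policy $\pi$ into a policy $\pi^K$ that makes at most $AK\log T$ updates on every run. In every $\kappa$-regular market,*
$$\operatorname{Reg}(\pi^K)\le A\big(\operatorname{Reg}(\pi)+\mathcal E_K+1\big).$$
*The conversion is deterministic. It uses only $T,K,\kappa,\mathcal B$, its own costs, and the bids and costs of a shadow run of $\pi$.*

*Proof sketch.* The bids of $\pi$ are within squared distance $O(\operatorname{Reg}(\pi)+\mathcal E_K)$ of some $K$-piece schedule, in expectation. The trigger of Section 4.1 tracks them with error of that order. The controller of Section 4.2 then removes the resulting spending error at a constant-factor cost. See Appendix B.4.

Now draw the market from any distribution over $\kappa$-regular markets with the same $T,\mathcal B,B$. Policies receive signals that do not depend on their bids and that reveal the realized value and cost curves of each tick afterwards. Let $R_k$ be the infimum of expected regret over policies with at most $k$ updates. Then $R_T$ is the unrestricted optimum, and $R_K$ is the optimum over jointly designed triggers and bids.

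**Corollary 1 (Price of an Update Budget).** *For every such distribution,*
$$R_K\ge\max\{R_T,\ \kappa^{-7}\mathbb E\mathcal E_K\},\qquad R_{AK\log T}\le A\,(R_T+\mathbb E\mathcal E_K+1).$$

In second-price auctions and in multi-resource bid-price control, the threshold $\lambda^*$ maximizes every tick's Lagrangian. When these markets are regular and that threshold is an admissible bid, $\mathcal E_1=0$. Every policy then keeps its regret, up to constants, with $O(\log T)$ updates.

Theorem 1 limits bid changes, but it still evaluates $\pi$ at each tick. If the current curves are observable, calls to the predictive model can also be made rare.

**Proposition 1 (Few Model Calls).** *In the setting of Corollary 1, let $m=1$ and $\lambda^*\ge1/\kappa$. Suppose $(G_t,C_t)$ is observed before tick $t$, and $\rho_t=G_t'/C_t'$ satisfies $-\kappa\le\rho_t'\le-1/\kappa$. There is a policy with $O(K\log T)$ updates and expected regret $O(R_T+\mathbb E\mathcal E_K+\log T)$. It uses the market distribution only through $O(\log T)$ exact scalar conditional expectations, requested at fixed times.*

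*Proof sketch.* Forecast $\lambda^*$ at doubling times and the optimal cumulative spend at the controller's checkpoints. Any dense policy supplies estimators of both, so its regret bounds the forecast errors. See Appendix B.5.

### 3.3 Lower Bounds on Control Frequency

An *action-repetition* policy fixes, at each decision time, both its bid and its next decision time.

**Theorem 2 (Necessity of the Logarithm and of Event Triggering).** *Each statement below holds for a known distribution over noiseless $8$-regular markets with $m=1$ and $R_T\le1/2$. Policies observe the current and past curves.*

*(a) Let $q\ge5$ and $K,n\ge1$ be integers, and let $T\ge2Kq^{2n}$. Then $\mathcal E_K\le Kn/(8(q-1)^2)$ always, while every policy with at most $Kn/4$ updates has expected regret at least $Kn/32$.*

*(b) We have $\mathcal E_2=0$ always, while every action-repetition policy with at most $U$ decision times has expected regret at least $(T/U-1)/256$.*

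Fix a factor $A\ge1$ and take $(q-1)^2\ge8A$. Once $Kn>96A$, the regret in (a) exceeds $A(R_T+\mathbb E\mathcal E_K+1)$. Every constant factor therefore requires $\Omega_A(K\log(T/K))$ updates when $T/K$ is large. This matches Theorem 1 for $K\le T^{1-c}$, for any fixed $c>0$.

*Proof sketch.* In (a), the optimal bid makes ever smaller random moves that last ever longer. Hindsight can hold the final value, whereas an online policy must follow a constant fraction of the moves. In (b), there is one move at a random time. See Appendix B.6.

### 3.4 Nearly Lossless Compression in Second-Price Auctions

This subsection uses a separate model and does not assume Definition 1. There is one budget $B$. Impression $t$ has price $c_t\in[0,1]$ and value $z_tc_t$, with $z_t\in[0,1]$. The multiplier $1/\lambda$ wins when $z_t\ge\lambda$. Let $\operatorname{Reg}^{\rm h}$ be expected regret against the fractional knapsack optimum of the realized impressions.

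**Theorem 3 ($1+\varepsilon$ Compression).** *Suppose that, conditionally on the entire past, the measure $F\mapsto\mathbb E[c_t\mathbf 1\{z_t\in F\}]$ has a density on $[0,1]$ with values in $[1/\kappa,\kappa]$. Let $\pi$ be any budget-feasible online policy, which may inspect each impression before accepting it. For $\varepsilon\in(0,1]$, the controller of Section 4.3 changes its multiplier only at $O(\varepsilon^{-1}\log T)$ fixed times and satisfies*
$$\operatorname{Reg}^{\rm h}\le(1+\varepsilon)\operatorname{Reg}^{\rm h}(\pi)+O(\varepsilon^{-1}+\varepsilon\log T).$$
*From $\pi$ it reads only the cumulative spend at those times.*

*Proof sketch.* Whenever the controller disagrees with $\pi$, it gains Lagrangian value at its own price. This gain pays for holding the price throughout a block. The remaining error is an $O(\varepsilon)$ fraction of the controller's own regret, plus the additive term. See Appendix B.7.

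## 4 ALGORITHM DESIGN

### 4.1 Online Adaptive Triggering

The trigger reads $x_t$ and then irrevocably outputs $u_t$.

**Tolerance.** Let $\Gamma=\{2^i/K:i\ge0\}$. Let $M_t(\gamma)$ be the largest number of disjoint intervals $I\subseteq[1,t]$ with $v(I)>\gamma$. A greedy left-to-right scan maintains this number. Set
$$\gamma_t=\min\{\gamma\in\Gamma:M_t(\gamma)<2K\}.$$
This sequence is nondecreasing. An *epoch* is a maximal run on which it is constant.

**Phases.** Suppose the current phase began at $s$. Tick $t$ joins it if $\gamma_t=\gamma_s$ and $v([s,t])\le\gamma_s$. Otherwise $t$ begins a new phase. Write $\mu_p$ for the mean of the completed phase $p$.

**Groups.** When an epoch with tolerance $\gamma$ begins, pack all earlier phases greedily, from left to right, into maximal consecutive groups whose union has $v\le\gamma$. Each phase completed during the epoch becomes a group by itself.

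**Output.** *Stage* $d\ge0$ of a phase consists of its ticks in positions $2^d,\dots,2^{d+1}-1$. At the start of this stage, let $y$ be the mean of the phase's first $2^d$ points. The stage's *source* is the latest earlier phase $p$ of length at least $2^d$, if one exists. The stage is a *hit* if it has a source and
$$2^d\|y-\mu_p\|^2\le81\gamma_t.$$
On a hit, output the mean of the source's group throughout the stage. Otherwise output $y$.

Always outputting $y$ would give a bound of $O(K\log^2T)$ updates. Reusing earlier means removes one logarithm.

**Theorem 4 (Online Segmentation).** *For $1\le K\le T$ and every sequence $x_1,\dots,x_T$ of diameter at most one in a Euclidean space, the trigger makes $O(K\log T)$ updates and*
$$\sum_t\|u_t-x_t\|^2=O(Q_K(x)+1).$$
*Both constants are absolute.*

*Proof sketch.* Failed tests of comparable size form a nested family of intervals. Each leaf and each non-branching node of this family yields its own interval of large variance. The definition of $\gamma_t$ allows only $O(K)$ such intervals for each size. See Appendix B.2.

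### 4.2 Budget Correction

Put $h=\kappa^{-3}$, $\theta=\kappa^{-4}/2$ and $\beta=1+\theta/2$. Let $N=O(\log T)$ be the least integer with $\sum_{k=0}^{N-1}\lfloor\beta^k\rfloor\ge T$. Set $\ell_j=\lfloor\beta^{N-1-j}\rfloor$ for $0\le j<N$, and $\ell_N=1$.

Split the horizon into consecutive blocks $J_0,\dots,J_{N-1}$ with $|J_j|=\ell_j$ for $j\ge1$ and $|J_0|\le\ell_0$. Let $s_j$ be the number of ticks before $J_j$, and let $s_N=T$.

The controller receives a proposal $u_t$ before each tick and a spending target $P_j$ before each block, with $P_0=0$. It bids
$$b_t=\Pi_{\mathcal B}\big(u_t-hD_j/\ell_j\big)\quad(t\in J_j),\qquad D_j=\sum_{t\le s_j}c_t(b_t)-P_j,\tag{1}$$
where $\Pi_{\mathcal B}$ is Euclidean projection. For the analysis, we continue this recursion after service stops and fix a final target $P_N\le B$.

**Lemma 2 (Budget Correction).** *In a $\kappa$-regular market, define*
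$$e_j=P_{j+1}-P_j-\sum_{t\in J_j}\big(C_t(b_t^*)+\xi_t(b_t)\big),\qquad Z=1+\sum_t\|u_t-b_t^*\|^2+\sum_{j<N}\frac{\|e_j\|^2}{\ell_j}.$$
*On every run, $\sum_t\|b_t-b_t^*\|^2+\|D_N\|\lesssim Z$. Moreover, $\operatorname{Reg}\lesssim\mathbb EZ+\lambda^*\cdot\mathbb E(B-P_N)$.*

**Algorithm 1 (Compression of $\pi$).** At each tick:

1. Obtain the bid $x_t$ from the shadow run of $\pi$.
2. Pass $x_t$ to the trigger and receive $u_t$.
3. If block $J_j$ begins, set $P_j$ to the shadow run's cumulative spend.
4. Bid according to (1).

### 4.3 The Second-Price Controller

The notation here is local to Theorem 3. Take an integer $n_0\ge2$, and set $\delta=1/n_0$ and $h=1/(6\kappa)$. Define
$$L(s)=\max\{1,\ \delta\min(s,T-s)\}.$$
Starting from $s_0=0$, put $L_j=L(s_j)$, $\ell_j=\lfloor L_j\rfloor$ and $s_{j+1}=s_j+\ell_j$, until $s_N=T$. Let $D_j$ be the controller's spend minus that of $\pi$ through tick $s_j$. On $(s_j,s_{j+1}]$, use the threshold
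$$\lambda_j=\Pi_{[0,1]}\big(\bar\lambda_j+hD_j/L_j\big),\qquad\bar\lambda_j=\frac{\sum_{i<j}\ell_i\lambda_i}{n_0+s_j}.$$
Stop buying when less than one unit of budget remains. The proof takes $n_0=\Theta(1/\varepsilon)$.

## 5 CONCLUSION

In regular markets, the best dense regret and the hindsight Merge Regret together determine what infrequent updating can achieve, up to constants in regret and a logarithm in updates. A single trigger, designed independently of the action policy, attains this bound. The constants have not been optimized and we report no experiments. We do not treat markets in which marginal supply can vanish, and we do not claim that the dependence on $\varepsilon$ in Theorem 3 is optimal.

## A RELATED WORK

### A.1 Infrequent Re-Solving and Stationarity

For i.i.d. arrivals with finite support, bounded regret is possible with $O(\log T)$ re-solves under nondegeneracy (Jasin & Kumar, 2012) and with $O(\log\log T)$ re-solves in general (Bumpensanti & Wang, 2020; Li et al., 2024). Those models lie outside Definition 1. Closer to our setting, Jasin (2014) and Ma et al. (2022) obtain logarithmic regret with logarithmically many adjustments under smoothness assumptions. The infrequent scheme of Ma et al. starts from an accurate dual estimate.

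We borrow shrinking blocks and linear spending correction from this literature, and doubling times from Agrawal et al. (2014). Our guarantees apply to an arbitrary policy on each nonstationary instance.

### A.2 Spending Plans and Per-Round Updates

Balseiro et al. (2023) and Stradi et al. (2025) track a spending plan with additive $\tilde O(\sqrt T)$ error. Braverman et al. (2026) obtain horizon-independent bounds against experts whose spending stays near a plan, when allocations are fractional and requests are seen first. None of these bounds the number of updates.

Section 4.3 adapts the dual follow-the-regularized-leader method of Balseiro et al. by batching it and moving the regularizer's center. Under our density assumption, Theorem 3 implements their single-sample $\tilde O(\sqrt T)$ guarantee with $O(\log T)$ updates.

### A.3 Limited Switching and Online Clustering

Altschuler & Talwar (2018), Sherman & Koren (2021), and Mhaisen & Iosifidis (2026) bound additive regret under limited or costly switching, with no spending constraint. Theorem 4 sees each point before acting and gives a multiplicative guarantee. Doubling a tolerance is standard in online clustering (Liberty et al., 2016). The construction in Theorem 2(a) follows the multiscale lower bounds for online facility location (Meyerson, 2001; Fotakis, 2008).

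## B PROOFS OF THEORETICAL RESULTS

We use Hardy's inequality (Hardy et al., 1952): the running averages $A_n$ of nonnegative numbers $a_n$ satisfy $\sum A_n^2\le4\sum a_n^2$. We also use a lacunary form. If positive integers satisfy $n_{k+1}\ge\sigma n_k$ with $\sigma>1$, then
$$\sum_k\frac1{n_k}\Big\|\sum_{i\le n_k}w_i\Big\|^2\le\frac{2}{1-\sigma^{-1/2}}\sum_i\|w_i\|^2.\tag{2}$$
Indeed, Cauchy–Schwarz gives $\|\sum_{i\le n}w_i\|^2\le2\sqrt n\sum_{i\le n}\sqrt i\,\|w_i\|^2$. Now sum the geometric series $\sum_{n_k\ge i}n_k^{-1/2}$.

### B.1 Proof of Lemma 1

By (R2), every schedule satisfies
$$\sum_tG_t(b_t^*)-\sum_tG_t(b_t)=\sum_tr_t(b_t)+\lambda^*\cdot\Big(B-\sum_tC_t(b_t)\Big).\tag{3}$$
Hence $b^*$ is optimal and $\mathcal J^*=\sum_tV_t(b_t^*)+\lambda^*\cdot B\ge T/\kappa$. Write $Q=Q_K(b^*)\le T$. A feasible $K$-piece schedule loses at least $Q/\kappa$ by (3), and the value zero loses at least $T/\kappa$. Thus $\mathcal E_K\ge Q/\kappa$.

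For the upper bound, let $u_t$ be the interval means attaining $Q$, and put $\varrho=\kappa^2\sqrt{Q/T}$. If $\varrho>1/\kappa$, then $\mathcal E_K\le T\le\kappa^6Q$. Otherwise, (R3) and convexity show that
$$F(a)=\sum_t\big(C_t(u_t+a)-C_t(b_t^*)\big)$$
is defined on the ball $\|a\|\le\varrho$. By (R1), $\|F(0)\|\le\kappa\sqrt{TQ}$. On the boundary of the ball,
$$\langle F(a),a\rangle\ge T\varrho^2/\kappa-\kappa\sqrt{TQ}\,\varrho=0.$$
If $Q=0$, then $F(0)=0$. If $Q>0$ and $F$ had no zero, Brouwer's theorem would give a fixed point of $a\mapsto-\varrho F(a)/\|F(a)\|$, contradicting this inequality.

At a zero $a$, the schedule $u+a$ has the same total spend as $b^*$. Since $\sum_t(u_t-b_t^*)=0$, its loss in (3) is at most $\kappa(Q+T\varrho^2)\le\kappa^6Q$.

For a policy, the computation behind (3) gives
$$\operatorname{Reg}(\pi)=\mathbb E\sum_t\big[\chi_tr_t(b_t)+(1-\chi_t)V_t(b_t^*)\big]+\lambda^*\cdot\mathbb E(B-S_T).$$
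All terms are nonnegative and $\mathcal B$ has diameter at most one. Therefore
$$\max\Big\{\mathbb E\sum_t\|b_t-b_t^*\|^2,\ \ \mathbb E\sum_t(1-\chi_t),\ \ \lambda^*\cdot\mathbb E(B-S_T)\Big\}\le\kappa\operatorname{Reg}(\pi).\tag{4}$$
With at most $K$ updates, the first sum is at least $Q$. This proves the last claim. ∎

### B.2 Proof of Theorem 4

For disjoint nonempty sets $I,J$,
$$v(I\cup J)=v(I)+v(J)+\frac{|I||J|}{|I|+|J|}\|\bar x_I-\bar x_J\|^2.\tag{5}$$
Thus $v$ is monotone and superadditive. For $J\subseteq I$, Jensen's inequality gives
$$|J|\,\|\bar x_J-\bar x_I\|^2\le v(I).\tag{6}$$

**Epochs, phases and groups.** If $\gamma_T>1/K$, there are $2K$ disjoint intervals with $v>\gamma_T/2$. At most $K-1$ of them straddle a boundary of the optimal partition. Superadditivity gives
$$K\gamma_T\le\max\{1,2Q_K(x)\}\le2T.\tag{7}$$
So there are $O(\log T)$ epochs.

Fix an epoch with tolerance $\gamma$. The union of two consecutive phases of this epoch has $v>\gamma$. So does the union of two consecutive groups formed at its start. Since $M_t(\gamma)<2K$ throughout the epoch, it has fewer than $4K$ phases and fewer than $4K$ initial groups. It has fewer than $8K$ groups in all.

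**Links.** A *link* is a pair of a group and a phase $q$ of this epoch such that some stage of $q$ has its source in that group. As $d$ increases, the source of stage $d$ moves weakly backward in time.

Consider a group linked to $q$ other than the oldest such group. It lies strictly between $q$ and the source of some stage $d$ of $q$. Its phases therefore have length less than $2^d$, so they are shorter than $q$. None of them can be a source for a phase after $q$. Each group is thus a non-oldest link at most once, and the epoch has at most $12K$ links.

**Error.** Let $u^{(d)}$ be the output in stage $d$ of phase $q$. Then
$$\sum_{t\in q}\|u_t-x_t\|^2\le2\gamma+2\sum_d2^d\|u^{(d)}-\mu_q\|^2.$$
By (2) with $\sigma=2$, the stages that are not hits contribute at most $7\gamma$ to the last sum.

On a hit, apply (6) to the source inside its group and to the first $2^d$ points inside $q$. Together with the test, this gives
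$$2^{d/2}\|u^{(d)}-\mu_q\|\le(1+9+1)\sqrt\gamma.$$
All hits of one link have the same output. Applying this bound at their largest $d$ shows that they contribute at most $242\gamma$ together.

The epoch's error is therefore $O(K\gamma)$. Tolerances at least double between epochs, so (7) gives total error $O(Q_K(x)+1)$.

**Reducing updates to misses.** Call a stage a *miss* if it has a source but fails the test. For each $d$, at most one stage in the whole run has no source. The output can change only at the start of a stage, and only in these cases:

- The stage begins a phase.
- The stage or its predecessor is not a hit.
- Both are hits, with different groups. This happens at most once per link.

It remains to show that there are $O(K\log T)$ misses.

**Classes of misses.** Number the phases in order. Write a miss as $(p,q,d)$, where $p$ is the source of stage $d$ of $q$. If $q$ has tolerance $\gamma$, the failed test and (6) give $2^d\|\mu_p-\mu_q\|^2>64\gamma$. Hence there is a unique $g\in\Gamma$, with $g\ge\gamma$, such that
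$$64g<2^d\|\mu_p-\mu_q\|^2\le128g.\tag{8}$$
Since $g\le T$, there are $O(\log T)$ possible pairs $(g,\ d\bmod3)$. Fix the class of misses with one such pair. We show that it has fewer than $8K$ members.

Let $t$ be the last tick of the latest phase involved in this class. Then $\gamma_t\le g$, so $M_t(g)<2K$. Among phases ending by $t$, call an open interval $(i,i')$ of phase indices a *witness* if the union of phases $i,\dots,i'$ has $v>g$. A family of disjoint witnesses has fewer than $4K$ members, because alternate members give disjoint intervals of ticks. By (5) and (8), the interval $(p,q)$ of each miss is a witness.

**Nesting.** In a miss $(p,q,d)$, the phases $p$ and $q$ are consecutive among those of length at least $2^d$. Distinct misses with the same $d$ therefore have disjoint open intervals.

Let $(p',q',d')$ belong to the class with $d'<d$, so $d'\le d-3$. Neither $p$ nor $q$ can lie in $(p',q')$. Thus $(p',q')$ is disjoint from $(p,q)$ or contained in it. In the second case, put $\Delta=\sqrt{g/2^{d'}}$. By (8),
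$$\|\mu_{p'}-\mu_{q'}\|>8\Delta,\qquad\|\mu_p-\mu_q\|\le4\Delta.$$
Hence $\|\mu_p-\mu_{p'}\|>2\Delta$ or $\|\mu_{q'}-\mu_q\|>2\Delta$. All four phases have length at least $2^{d'}$. By (5), one of $(p,p')$ and $(q',q)$ is a nonempty witness. In particular, the containment is strict.

**Counting.** The intervals of the class form a forest under inclusion. Assign to each leaf its own interval. Assign to each node with exactly one child the witness just found, which lies inside the node and outside the child. These witnesses are pairwise disjoint, so there are fewer than $4K$ such nodes. Nodes with two or more children are fewer than leaves. The class therefore has fewer than $8K$ members. ∎

### B.3 Proof of Lemma 2

By the definition of $e_j$,
$$D_{j+1}=D_j+\sum_{t\in J_j}\big(C_t(b_t)-C_t(b_t^*)\big)-e_j.\tag{9}$$
Put $a_j=-hD_j/\ell_j$. Let $k$ be the first index below $N$ with $\|a_k\|>1/\kappa$, or $k=N$ if there is none.

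**Contraction before $k$.** For $j<k$, (R3) gives $b_t^*+a_j\in\mathcal B$. Projection is nonexpansive, so
$$\|b_t-(b_t^*+a_j)\|\le\|u_t-b_t^*\|\qquad(t\in J_j).\tag{10}$$
Write $D_{j+1}=D_j+g_j+w_j$, where $g_j=\sum_{t\in J_j}(C_t(b_t^*+a_j)-C_t(b_t^*))$. By (10), (R1) and Cauchy–Schwarz, $\sum_{j<k}\|w_j\|^2/\ell_j\lesssim Z$.

For $j\ge1$, (R1) gives
$$\|D_j+g_j\|^2\le(1-2h/\kappa+\kappa^2h^2)\|D_j\|^2\le(1-\theta)^2\|D_j\|^2.$$
For $j=0$ both sides vanish. By convexity of the square,
$$\|D_{j+1}\|^2\le(1-\theta)\|D_j\|^2+\|w_j\|^2/\theta.$$
We have $\ell_i/\ell_j\le2\beta^{j-i}$ for $i<j$, and $(1-\theta)\beta\le1-\theta/2$. Unrolling the recursion and summing gives
$$\sum_{j\le k}\frac{\|D_j\|^2}{\ell_j}\lesssim\sum_{j<k}\frac{\|w_j\|^2}{\ell_j}\lesssim Z.$$
With (10), this bounds the squared bid errors before block $k$ by $O(Z)$. If $k=N$, we also get $\|D_N\|\le1+\|D_N\|^2\lesssim Z$.

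**Ticks from block $k$ onward.** If $k<N$, then $\|D_k\|>\kappa^2\ell_k$, so
$$\ell_k\le\|D_k\|\le\|D_k\|^2/\ell_k\lesssim Z.$$
Only $O(\ell_k)$ ticks remain, and each has squared bid error at most one. Also $\|e_j\|\le\ell_j+\|e_j\|^2/\ell_j$. Summing (9) from $k$ gives $\|D_N\|\lesssim Z$. This proves the pathwise claim.

**Regret.** If all ticks were served, (3) would give expected loss
$$\mathbb E\sum_tr_t(b_t)+\lambda^*\cdot\mathbb E(B-P_N-D_N),$$
which satisfies the required bound. Let $\tau$ be the number of served ticks. Stopping loses at most $T-\tau$ more.

If $\tau<T$, choose a resource $i$ with $S_{\tau,i}>B_i-1$. Since $P_N\le B$,
$$\sum_{t>\tau}c_{t,i}(b_t)\le\|D_N\|+1.$$
Compare $b_t^*$ with the point whose $i$th coordinate is smaller by $1/\kappa$. By (R1), (R3) and nonnegativity of costs, $C_{t,i}(b_t^*)\ge\kappa^{-2}$. Hence
$$C_{t,i}(b_t)\ge\kappa^{-2}-\kappa\|b_t-b_t^*\|\ge\tfrac12\kappa^{-2}-\tfrac12\kappa^4\|b_t-b_t^*\|^2.$$
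The event $\{t>\tau\}$, and the index $i$ on that event, are determined before tick $t$. Taking expectations gives $\mathbb E(T-\tau)\lesssim\mathbb EZ$. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

The bid changes only when $u_t$ changes or a block begins. This gives $O(K\log T)$ updates.

Write $R=\operatorname{Reg}(\pi)$, let $\chi_t$ refer to the shadow run, and let $P_N$ be its total spend. We have
$$Q_K(x)\le2Q_K(b^*)+2\sum_t\|x_t-b_t^*\|^2.$$
Theorem 4, Lemma 1 and (4) therefore give
$$\mathbb E\sum_t\|u_t-b_t^*\|^2\lesssim R+\mathcal E_K+1.\tag{11}$$

Next,
$$e_j=\sum_{t\in J_j}\big(\chi_tC_t(x_t)-C_t(b_t^*)\big)+\sum_{t\in J_j}\big(\chi_t\xi_t(x_t)-\xi_t(b_t)\big).$$
By Cauchy–Schwarz and (4), the first sums contribute $O(R)$ to $\mathbb E\sum_j\|e_j\|^2/\ell_j$. The second sums consist of martingale differences. Their conditional second moments are at most $\kappa\|x_t-b_t\|+1-\chi_t$.

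For $\eta\in(0,1]$,
$$\frac{\|x_t-b_t\|}{\ell_j}\le\eta\|x_t-b_t\|^2+\frac1{\eta\ell_j^2},\qquad\sum_j\frac1{\ell_j}\lesssim1.$$
Combining these bounds with (4) and (11),
$$\mathbb EZ\lesssim R+\mathcal E_K+\eta^{-1}+\eta\,\mathbb E\sum_t\|b_t-b_t^*\|^2.$$
By Lemma 2, the last expectation is $O(\mathbb EZ)$, and it is finite. Choosing $\eta$ small in terms of $\kappa$ gives $\mathbb EZ\lesssim R+\mathcal E_K+1$. Finally, $\lambda^*\cdot\mathbb E(B-P_N)\lesssim R$ by (4). Lemma 2 now proves Theorem 1.

For the upper bound in Corollary 1, average Theorem 1 over markets and take the infimum over $\pi$. The lower bound follows from Lemma 1 and $R_K\ge R_T$. ∎

### B.5 Proof of Proposition 1

Let $\mathcal F_t$ be the information available when bidding at tick $t$. Fix any policy $\pi$ with bids $x_t^\pi$ and expected regret $R$. Interiority gives $\rho_t(b_t^*)=\lambda^*$.

**Proposals.** For $s=1,2,4,\dots$, request $\hat\lambda_s=\mathbb E[\lambda^*\mid\mathcal F_s]$. For $s\le t<2s$, let $x_t$ maximize $G_t-\hat\lambda_sC_t$. Then $\rho_t(x_t)$ is the projection of $\hat\lambda_s$ onto $\rho_t(\mathcal B)$, so $|x_t-b_t^*|\le\kappa|\hat\lambda_s-\lambda^*|$.

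For each $t\le s$, the quantity $\rho_t(x_t^\pi)$ is an estimator of $\lambda^*$ based on $\mathcal F_s$ and independent randomness. Conditional expectation minimizes mean squared error, so
$$\mathbb E(\hat\lambda_s-\lambda^*)^2\le\kappa^2\,\mathbb E(x_t^\pi-b_t^*)^2.$$
Sum this over $s/2<t\le s$ and over $s$. By (4), $\mathbb E\sum_t(x_t-b_t^*)^2\lesssim R$. Passing $x_t$ to the trigger gives (11) as before.

**Targets.** Put $S_s^*=\sum_{t\le s}C_t(b_t^*)$, so $S_T^*=B$. Set $P_N=B$, and request $P_j=\mathbb E[S^*_{s_j}\mid\mathcal F_{s_j+1}]$ for $0<j<N$. Write $\zeta_j=P_j-S^*_{s_j}$, $n_j=T-s_j$ and $W=B-S_T^\pi$. By (4), $\mathbb EW\lesssim R$.

Estimate $S^*_{s_j}$ by clipping $S^\pi_{s_j}$ to $[B-n_j,B]$, an interval that contains $S^*_{s_j}$. The error is at most
$$\min(n_j,W)+\Big|\sum_{t>s_j}\big(\chi_tC_t(x_t^\pi)-C_t(b_t^*)\big)\Big|+\Big|\sum_{t>s_j}\chi_t\xi_t(x_t^\pi)\Big|.$$
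Since $\ell_j\le n_j\lesssim\ell_j$, the $n_j$ decrease geometrically. Square the error, divide by $n_j$, sum over $j$ and take expectations. The first term contributes $O(\mathbb EW)$, by splitting the geometric series at $n_j=W$. The second contributes $O(R)$, by (2) in reversed time and (4). The third contributes $O(N)$.

Conditional expectation does at least as well, so $\mathbb E\sum_j\zeta_j^2/\ell_j\lesssim R+\log T$. Now
$$e_j=\zeta_{j+1}-\zeta_j-\sum_{t\in J_j}\xi_t(b_t),$$
with $\zeta_0=\zeta_N=0$ and $\ell_j$ nonincreasing. Hence $\mathbb EZ\lesssim R+\mathbb E\mathcal E_K+\log T$. Apply Lemma 2. The constructed policy does not depend on $\pi$, so we may take the infimum over $\pi$. ∎

### B.6 Proof of Theorem 2

Take $\mathcal B=[0,1]$, $B=T/2$ and any sequence $b_t^*\in[1/4,3/4]$. With $w=b-b_t^*$, set
$$C_t(b)=\frac{1+w}2,\qquad G_t(b)=\frac12+\frac w4-\frac{w^2}8.$$
For $\lambda^*=1/2$ we have $V_t(b)=1/4-w^2/8$, so the market is $8$-regular. Bidding $b_t^*$ loses only the last tick, which gives $R_T\le1/2$. Interval means preserve total spend, so $\mathcal E_K\le Q_K(b^*)/8$. By (4), regret is at least $\frac18\mathbb E\sum_t(b_t-b_t^*)^2$.

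**(a)** Concatenate $K$ independent staircases. Step $i\in\{1,\dots,n\}$ of a staircase lasts $q^{2i}$ ticks and has
$$b_t^*=\tfrac12+\sum_{k\le i}\sigma_kq^{-k},$$
where the $\sigma_k$ are independent uniform signs. Repeat the final value to fill the horizon. Holding each staircase's final value has squared error at most $(q-1)^{-2}$ per step. This proves the bound on $\mathcal E_K$.

The bid held just before step $i$ is independent of $\sigma_i$. With probability at least $1/2$, it is at distance at least $q^{-i}$ from the new optimum. In that event, the step contains an update or has total squared error at least one. The very first step always contains an update. Thus the expected number of updates plus the expected squared error is at least $Kn/2$. With at most $Kn/4$ updates, regret is at least $Kn/32$.

**(b)** Choose $\tau$ uniformly from $\{1,\dots,T\}$. Let $b_t^*=1/2$ for $t<\tau$ and $b_t^*=1/2+\sigma/4$ for $t\ge\tau$, with a uniform sign $\sigma$. Then $\mathcal E_2=0$.

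Fix the policy's random seed. Let $1=t_1<\dots<t_k$, with $k\le U$, be its decision times while it sees no change, and put $t_{k+1}=T+1$. If $t_i<\tau<t_{i+1}$, it holds a bid independent of $\sigma$ for $t_{i+1}-\tau$ ticks after the change. The gaps $g_i=t_{i+1}-t_i$ sum to $T$, so the expected number of these ticks is
$$\frac1T\sum_i\frac{g_i(g_i-1)}2\ge\frac{T/U-1}2.$$
Each has expected squared error at least $1/16$. ∎

### B.7 Proof of Theorem 3

We use the notation of Section 4.3. Continue the controller after its budget stop, and let $\bar V$ and $\bar S$ be the resulting total value and spend. Let $\mathrm{OPT}$ be the fractional knapsack optimum, and put
$$X=\mathrm{OPT}-\bar V+(\bar S-B)_+.$$
Since $z_t\le1$, stopping removes value at most $(\bar S-B)_++1$. The true regret is thus at most $\mathbb EX+1$. Write $\lambda(t)$ for the threshold at tick $t$.

**The schedule.** The function $L$ is $\delta$-Lipschitz. Hence $L_{j+1}\ge(1-\delta)L_j$, and $L(t)\le4\ell_j$ for $t$ in block $j$. Therefore
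$$N\le4\sum_tL(t)^{-1}=O(\delta^{-1}\log T),\qquad\sum_{j<N}\ell_j^{-1}\le16\sum_tL(t)^{-2}=O(\delta^{-1}).$$

**A potential inequality.** Put $g_j=D_{j+1}-D_j$ and $\alpha_j=\lambda_j-\bar\lambda_j$, where $\lambda_N$ is defined by the same formula. Let
$$\psi_j(\lambda)=\frac{L_j}{2h}(\lambda-\bar\lambda_j)^2,\qquad\Phi_j(D)=\max_{\lambda\in[0,1]}\{\lambda D-\psi_j(\lambda)\}.$$
The maximizer at $D_j$ is $\lambda_j$. Strong convexity of $\psi_j$ gives
$$\Phi_j(D_{j+1})\le\Phi_j(D_j)+\lambda_jg_j+\frac{hg_j^2}{2L_j}.$$

We have $\bar\lambda_{j+1}-\bar\lambda_j=\delta_j\alpha_j$, where $\delta_j=\ell_j/(n_0+s_{j+1})\le\delta\le1/2$. Evaluating both maxima at $\lambda_{j+1}$ gives
$$\begin{aligned}2h\big[\Phi_{j+1}(D_{j+1})-\Phi_j(D_{j+1})\big]&\le L_j(\alpha_{j+1}+\delta_j\alpha_j)^2-L_{j+1}\alpha_{j+1}^2\\&\le4\delta L_{j+1}\alpha_{j+1}^2+2\delta L_j\alpha_j^2.\end{aligned}$$
The second line uses $(a+\delta_jb)^2\le(1+\delta)(a^2+\delta b^2)$. Since $\Phi_0(0)=0$ and $\Phi_N(D_N)\ge(D_N)_+-1/(2h)$, summing gives
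$$(D_N)_+\le\frac1{2h}+\sum_{j<N}\lambda_jg_j+\sum_{j<N}\frac{hg_j^2}{2L_j}+\frac{3\delta}h\sum_{j\le N}L_j\alpha_j^2.\tag{12}$$

**Disagreement pays for batching.** Let $I_t$ indicate that the controller and $\pi$ disagree on impression $t$, and put $H_t=c_t|z_t-\lambda(t)|I_t$. If $V^\pi$ is the value of $\pi$, then
$$\bar V-V^\pi=\sum_{j<N}\lambda_jg_j+\sum_tH_t.\tag{13}$$
Let $\mathbb E_t$ condition on everything before impression $t$, and put $d_t=\mathbb E_t[c_tI_t]$. A measure of mass $d_t$ and density at most $\kappa$ has first absolute moment at least $d_t^2/(4\kappa)$ about any point. So $\mathbb E_tH_t\ge d_t^2/(4\kappa)$.

Each summand of $g_j$ has conditional mean at most $d_t$ in absolute value and conditional variance at most $d_t$. Summing over block $j$ and using $2d_t\le\ell_jd_t^2+1/\ell_j$,
$$\mathbb Eg_j^2\le2\ell_j\sum_t\mathbb Ed_t^2+2\sum_t\mathbb Ed_t\le12\kappa\ell_j\sum_t\mathbb EH_t+1.$$
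Since $h=1/(6\kappa)$, the $H_t$ terms cancel when we combine (12) and (13). Also $(\bar S-B)_+\le(D_N)_+$. Therefore
$$\mathbb EX\le\operatorname{Reg}^{\rm h}(\pi)+O(1/\delta)+O(\delta)\,\mathbb E\sum_{j\le N}L_j\alpha_j^2.\tag{14}$$

**Bounding the threshold's movement.** Let $Y=\min_{\lambda\in[0,1]}\sum_t(\lambda(t)-\lambda)^2$, attained at $\lambda^\circ$. Prepend $n_0$ zeros to the threshold sequence. Let $A_n$ be the average distance of its first $n$ entries from $\lambda^\circ$. For $t$ in block $j$,
$$|\bar\lambda_j-\lambda^\circ|\le A_{n_0+s_j}\le2A_{n_0+t}.$$
Hardy's inequality, $L_j\le2\ell_j$ and $L_N=1$ now give
$$\sum_{j\le N}L_j\alpha_j^2\lesssim n_0+Y.\tag{15}$$

**Movement is controlled by regret.** For $\lambda\in[0,1]$, define
$$f_t(\lambda)=c_t\big[(z_t-\lambda)_+-(z_t-\lambda)\mathbf 1\{z_t\ge\lambda(t)\}\big].$$
This function is $1$-Lipschitz and takes values in $[0,1]$. Linear programming duality gives a random $\lambda'\in[0,1]$ with $\mathrm{OPT}=\lambda'B+\sum_tc_t(z_t-\lambda')_+$. Hence
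$$X\ge\mathrm{OPT}-\bar V+\lambda'(\bar S-B)=\sum_tf_t(\lambda').$$

For fixed $\lambda$, the lower density bound gives $\mathbb E_tf_t(\lambda)\ge(\lambda(t)-\lambda)^2/(2\kappa)$. Since $e^{-f}\le1-f/2$ on $[0,1]$, iterated conditioning yields
$$\mathbb E\exp\Big(\sum_t\Big[\frac{(\lambda(t)-\lambda)^2}{4\kappa}-f_t(\lambda)\Big]\Big)\le1.$$
By Jensen's inequality, the maximum of the exponent over $\lambda\in\{0,1/T,\dots,1\}$ has expectation at most $\log(T+1)$. Evaluating it at the grid point nearest $\lambda'$ gives
$$\mathbb EY\le4\kappa\big(\mathbb EX+1+\log(T+1)\big).\tag{16}$$

By (14)–(16), there is $A\ge1$, depending only on $\kappa$, such that
$$\mathbb EX\le\operatorname{Reg}^{\rm h}(\pi)+A/\delta+A\delta\,(\mathbb EX+\log T).$$
Take $n_0=\lceil2A/\varepsilon\rceil$ and use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

## C VERIFICATION OF STRUCTURAL ASSUMPTIONS

Anonymous (2027) uses the noiseless curves
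$$G_t(b)=\alpha_t(1-e^{-\beta_tb}),\qquad C_t(b)=\gamma_tb(1-e^{-\beta_tb}),$$
and shows that $C_t'>0$ and $\rho_t'<0$ for $b>0$. Suppose that the parameters lie in a fixed compact subset of $(0,\infty)^3$, that $\mathcal B$ is a fixed compact interval in $(0,\infty)$, and that the optimal multipliers stay a fixed distance from its endpoints.

By compactness, $C_t'$ and $|\rho_t'|$ are bounded above and away from zero on $\mathcal B$. This gives (R1), and (R3) holds by assumption. The first-order conditions give a common $\lambda^*=\rho_t(b_t^*)$ and a binding budget. Moreover,
$$r_t(b)=\int_{b_t^*}^{b}C_t'(y)\big(\lambda^*-\rho_t(y)\big)\,dy,\qquad V_t(b_t^*)=\int_0^{b_t^*}C_t'(y)\big(\rho_t(y)-\lambda^*\big)\,dy.$$
The first integral is comparable to $(b-b_t^*)^2$. The second is positive and continuous in the parameters and in $b_t^*$, so it is bounded away from zero. This gives (R2). After rescaling units, the market is $\kappa$-regular with $\kappa$ independent of $T$ and of how the parameters vary over time.
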